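\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linearized Alternating Direction Method with\\ Non-Monotone and Unbounded Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linearized alternating direction method with adaptive penalty (LADMAP) is known to converge when its penalty $\beta_k$ is non-decreasing and bounded. We remove both requirements, and impose no summability condition on the changes of the penalty. We only ask that $\sum\beta_k$ and $\sum\beta_k^{-1}$ diverge, and that for large $m$ the variation of $\log\beta_k$ over $m$ consecutive iterations be eventually at most $\gamma\log m$, where $\gamma<1/5$. Then, for arbitrary closed convex objectives in finite dimension, every bounded run approaches the set of KKT points. If this set is bounded, then the run is automatically bounded for Lipschitz objectives, as in low-rank representation, for bounded domains and for monotone penalties. In the other cases a simple safeguard suffices. Counterexamples show that both series must diverge, that the order $\log m$ is optimal even for bounded penalties, and that without a safeguard the iterates can escape to infinity.
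\end{abstract}

\section{Introduction}
Sparse and low-rank models in machine learning often lead to convex programs of the form
\begin{equation}\label{eq:problem}
\min_{x,y}\ f(x)+g(y),\quad \text{s.t.}\quad \A(x)+\B(y)=c,
\end{equation}
where $f$ and $g$ are closed proper convex functions on finite dimensional Euclidean spaces and $\A$ and $\B$ are linear. The alternating direction method (ADM) and its linearized versions are standard solvers for (\ref{eq:problem}). Their speed is sensitive to a penalty parameter $\beta$, which is therefore usually adjusted during the run.

Lin, Liu and Su~\cite{LLS} introduced the linearized ADM with adaptive penalty (LADMAP). They proved that it converges to a Karush-Kuhn-Tucker (KKT) point if $\{\beta_k\}$ is non-decreasing and bounded. For related methods these two hypotheses have been relaxed separately. Increasing unbounded penalties have been analyzed for particular models~\cite{LCM,AI} and for objectives with bounded subgradients~\cite{LLL}. Penalties that move in both directions have been analyzed under summability conditions on their changes~\cite{HYW,LT,Xu}, or under strong convexity~\cite{TT}. Recently, Xiao and Razaviyayn~\cite{XR} allowed non-summable changes. For penalties in a fixed compact interval and bounded iterates, they estimated the smallest residual seen so far.

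In this paper we prove that LADMAP converges for a class of penalties that need not be monotone, bounded above or bounded away from zero. The class contains every sequence with
\[
\beta_{k+1}/\beta_k\to1,\qquad \sum_k\beta_k=\sum_k\beta_k^{-1}=\infty,
\]
however slowly the ratio converges. It also allows multiplying or dividing the penalty by a fixed factor infinitely often, at intervals that grow arbitrarily slowly.

The closest results are those of \cite{LLS,LLL,XR}, and ours goes beyond them in three respects. First, monotonicity and boundedness of the penalty are removed together, with no smoothness or strong convexity. Second, the conclusion concerns the whole sequence, including the multipliers: its distance to the KKT set tends to zero, as do both residuals. Third, we find how much the penalty may vary in $m$ iterations. A small multiple of $\log m$ is safe and a large multiple is not. Our conclusion is convergence to the KKT set, and hence to the KKT point when it is unique. We show that convergence to a single point is false in this generality.

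The usual proofs rest on a weighted distance to a solution, which does not decrease for the penalties considered here. We show instead that a small residual cannot become large again. If it did, convexity would force the iterates to move in a new direction at each intermediate level of the residual, and a finite dimensional space has too few directions.

\section{Linearized Alternating Direction Method with General Penalty}
\subsection{Linearized ADM}
Throughout, $\eta_A>\|\A\|^2$ and $\eta_B>\|\B\|^2$, as in \cite{LLS}. From any $(x_0,y_0,\lambda_0)$, the $k$-th iteration of LADMAP, $k\geq1$, uses a penalty $\beta_k>0$ and computes
\begin{align}
x_k&=\arg\min_x\ f(x)+\ip{\lambda_{k-1}+\beta_k(\A(x_{k-1})+\B(y_{k-1})-c)}{\A(x)}+\tfrac{\beta_k\eta_A}{2}\|x-x_{k-1}\|^2,\label{eq:x}\\
y_k&=\arg\min_y\ g(y)+\ip{\lambda_{k-1}+\beta_k(\A(x_k)+\B(y_{k-1})-c)}{\B(y)}+\tfrac{\beta_k\eta_B}{2}\|y-y_{k-1}\|^2,\label{eq:y}\\
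\lambda_k&=\lambda_{k-1}+\beta_k(\A(x_k)+\B(y_k)-c).\label{eq:lambda}
\end{align}
Let $\K$ be the set of KKT points, that is, of triples with $\A(x)+\B(y)=c$, $-\A^*(\lambda)\in\partial f(x)$ and $-\B^*(\lambda)\in\partial g(y)$. We always assume that $\K\neq\emptyset$.

Write $w=(x,y)$, $F(w)=f(x)+g(y)$, $Mw=\A(x)+\B(y)$ and $Nw=\B(y)$. We give the space of $w$ the inner product with norm
\[
\|w\|^2=\eta_A\|x\|^2-\|\A(x)\|^2+\eta_B\|y\|^2.
\]
The adjoints $M^*,N^*$, the subdifferential $\partial F$ and the conjugate $F^*$ refer to this inner product. Note that $\nu:=\|N\|=\|\B\|/\sqrt{\eta_B}<1$. For any sequence let $\Delta a_k=a_k-a_{k-1}$, and put
\[
p_k=\beta_k\Delta w_k,\qquad r_k=Mw_k-c,\qquad \hat\lambda_k=\lambda_k-Np_k.
\]

\subsection{Adaptive Penalty}
Let $\delta_k=|\log(\beta_k/\beta_{k-1})|$, where the logarithm is natural. We measure the eventual variation of the penalty over $m$ iterations by
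\[
\Omega(m)=\limsup_{k\to\infty}\sum_{l=k+1}^{k+m}\delta_l.
\]
Our hypotheses on the penalty are
\begin{gather}
\limsup_{m\to\infty}\frac{\Omega(m)}{\log m}<\frac15,\label{eq:slow}\\
\sum_k\beta_k=\infty\quad\text{and}\quad\sum_k\beta_k^{-1}=\infty.\label{eq:series}
\end{gather}
Condition (\ref{eq:slow}) is akin to the average dwell time conditions for switched systems~\cite{HM}. If $\beta_{k+1}/\beta_k\to1$, then $\Omega\equiv0$. So every non-decreasing bounded sequence is admissible, and so is $\beta_k=k^{\sin\sqrt k}$, which swings between $1/k$ and $k$.

Both conditions concern only the realized sequence, so they can be imposed on any heuristic. Choose $0<\beta_{\min}\leq\beta_1\leq\bar\beta$ and a bounded sequence $\epsilon_k\geq0$ that either tends to zero or is nonzero only at indices whose gaps tend to infinity. Accept any
\begin{equation}\label{eq:rule}
\beta_{k+1}\in\Big[\max\big(\beta_{\min},\,\beta_k\exp(-\epsilon_k)\big),\ \min\big((k+1)\bar\beta,\,\beta_k\exp(\epsilon_k)\big)\Big].
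\end{equation}
This interval contains $\beta_k$. The rule gives $\Omega(m)\leq\sup_k\epsilon_k$ and $\beta_{\min}\leq\beta_k\leq k\bar\beta$, so (\ref{eq:slow}) and (\ref{eq:series}) hold. The \emph{safeguarded} rule fixes in addition an arbitrary $R>0$ and requires $\beta_{k+1}\geq\beta_k$ whenever $\|w_k\|+\|\lambda_k\|>R$.

\subsection{Convergence of LADMAP}
The theorem rests on four propositions. The first restates the basic estimates of \cite{LLS}.

\begin{prop}\label{prop:basic}
For all $k\geq1$ and $(w^*,\lambda^*)\in\K$,
\begin{gather}
s_k:=-p_k-M^*\hat\lambda_k\in\partial F(w_k),\label{eq:sub}\\
-\ip{\lambda^*}{r_k}\leq F(w_k)-F(w^*)\leq-\ip{p_k}{w_k-w^*}-\ip{\hat\lambda_k}{r_k},\label{eq:value}\\
\|w_k-w^*\|^2+\beta_k^{-2}\|\lambda_k-\lambda^*\|^2\leq\|w_{k-1}-w^*\|^2+\beta_k^{-2}\|\lambda_{k-1}-\lambda^*\|^2.\label{eq:fejer}
\end{gather}
\end{prop}
\begin{proof}
The optimality conditions of (\ref{eq:x}) and (\ref{eq:y}) are
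\begin{equation}\label{eq:blocks}
-\beta_k(\eta_AI-\A^*\A)\Delta x_k-\A^*(\hat\lambda_k)\in\partial f(x_k),\qquad
-\beta_k\eta_B\Delta y_k-\B^*(\hat\lambda_k)\in\partial g(y_k).
\end{equation}
This is (\ref{eq:sub}). The subgradient inequalities at $w^*$ and $w_k$ give (\ref{eq:value}). Comparing the two ends of (\ref{eq:value}) and multiplying by $2/\beta_k$, we get
\[
2\ip{\Delta w_k}{w_k-w^*}+2\beta_k^{-2}\ip{\Delta\lambda_k}{\lambda_k-\lambda^*}\leq2\ip{N\Delta w_k}{r_k}\leq\|\Delta w_k\|^2+\beta_k^{-2}\|\Delta\lambda_k\|^2,
\]
which is (\ref{eq:fejer}).
\end{proof}

Next we read the iteration in two ways, so that one argument handles both large and small penalties. This is a form of the known primal-dual symmetry of ADM~\cite{YY}.
\begin{center}
\begin{tabular}{c|ccccccc}
 & $\xi_k$ & $\zeta_k$ & $h_k$ & $v_k$ & $b_k$ & $T$ & $\Phi_k$\\\hline
primal reading & $w_k$ & $\lambda_k$ & $1/\beta_k$ & $p_k$ & $r_k$ & $N$ & $F(w_k)$\\
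dual reading & $\lambda_k$ & $w_k$ & $\beta_k$ & $r_k$ & $p_k$ & $N^*$ & $F^*(s_k)+\ip{\hat\lambda_k}{c}$
\end{tabular}
\end{center}
In both readings $\Delta\xi_k=h_kv_k$, $b_k=h_k\Delta\zeta_k$, $\|T\|=\nu$ and $|\log(h_k/h_{k-1})|=\delta_k$. The \emph{residual} of a reading is
\[
e_k=\big(\|v_k\|^2+\|\Delta\zeta_k\|^2\big)^{1/2}.
\]

\begin{prop}\label{prop:sym}
In both readings, for all $i,j\geq1$,
\begin{equation}\label{eq:star}
\Phi_i-\Phi_j\leq\ip{v_i}{\xi_j-\xi_i}+\ip{\zeta_i-Tv_i}{b_j-b_i},
\end{equation}
and there is a constant $C$ with $\Phi_j\geq-C(1+\|b_j\|)$ for all $j\geq1$.
\end{prop}
\begin{proof}
In the primal reading, (\ref{eq:star}) is the subgradient inequality for (\ref{eq:sub}), and the lower bound follows from (\ref{eq:value}). In the dual reading, $w_i\in\partial F^*(s_i)$ gives
\[
\Phi_i-\Phi_j\leq\ip{w_i}{s_i-s_j}+\ip{c}{\hat\lambda_i-\hat\lambda_j}=\ip{w_i}{p_j-p_i}+\ip{r_i}{\hat\lambda_j-\hat\lambda_i}.
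\]
Substituting $\hat\lambda_k=\lambda_k-Np_k$ yields (\ref{eq:star}). Finally, $F^*(s_j)\geq\ip{s_j}{w^*}-F(w^*)$ gives $\Phi_j\geq-F(w^*)-\ip{p_j}{w^*}$.
\end{proof}

The main step is to show that the residual cannot climb.

\begin{prop}\label{prop:climb}
Assume (\ref{eq:slow}) and fix a reading. For every $\varepsilon\in(0,1]$ there are $\alpha>0$ and $k_0\geq1$ with the following property. If $H>0$, $k_0\leq I<J$, $\max(e_k,\|\zeta_k\|)\leq H$ for $I\leq k\leq J$, and $e_J\geq\varepsilon H$, then $e_I\geq\alpha H$.
\end{prop}

\begin{prop}\label{prop:half}
Assume (\ref{eq:slow}) and fix a reading. If $\sum_kh_k=\infty$ and $\|\zeta_k\|=O(1+e_k)$, then $e_k\to0$ and $\{\zeta_k\}$ is bounded.
\end{prop}

Both are proved in Appendix~\ref{app:props}. Applying Proposition~\ref{prop:half} to the two readings leads to our main result.

\begin{theorem}\label{thm:main}
Let $\eta_A>\|\A\|^2$, $\eta_B>\|\B\|^2$, and let $\{\beta_k\}$ be any positive sequence satisfying (\ref{eq:slow}) and (\ref{eq:series}).

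\textbf{(1)} If the LADMAP sequence $\{(x_k,y_k,\lambda_k)\}$ is bounded, then its distance to $\K$ tends to zero, $f(x_k)+g(y_k)$ tends to the optimal value, and
\begin{equation}\label{eq:residuals}
(1+\beta_k)\big(\|\Delta x_k\|+\|\Delta y_k\|+\|\A(x_k)+\B(y_k)-c\|\big)\to0.
\end{equation}

\textbf{(2)} If $\K$ is bounded, then the sequence is bounded, and the conclusions of (1) hold, in each of the following cases:
\begin{itemize}
\item[(a)] one of $\{(x_k,y_k)\}$ and $\{\lambda_k\}$ is bounded, as happens when $f$ and $g$ have bounded domains;
\item[(b)] $f$ and $g$ are Lipschitz, or one of them is Lipschitz and its linear mapping is onto;
\item[(c)] $\{\beta_k\}$ is monotone;
\item[(d)] $\inf_k\beta_k>0$ and the set $\{(x_k,y_k,\lambda_k):\beta_{k+1}<\beta_k\}$ is bounded.
\end{itemize}
\end{theorem}

Here Lipschitz means finite and Lipschitz on the whole space. The proof is in Appendix~\ref{app:main}. Case (d) gives a statement with no hypothesis on the iterates.

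\begin{cor}
With the safeguarded rule (\ref{eq:rule}), the conclusions of Theorem~\ref{thm:main}(1) hold from every starting point on every problem (\ref{eq:problem}) whose KKT set is nonempty and bounded. In particular, if the KKT point is unique, LADMAP converges to it.
\end{cor}

The theorem of \cite{LLS} is recovered from part (1). If $\{\beta_k\}$ is non-decreasing and bounded, then (\ref{eq:fejer}) bounds the iterates, part (1) gives an accumulation point in $\K$, and (\ref{eq:fejer}) at that point gives convergence.

\subsection{Stopping Criteria}
For $c\neq0$, LADMAP is stopped in \cite{LLS} when
\[
\|r_k\|<\varepsilon_1\|c\|\qquad\text{and}\qquad\beta_k\max\big(\sqrt{\eta_A}\|\Delta x_k\|,\sqrt{\eta_B}\|\Delta y_k\|\big)\leq\varepsilon_2\|c\|.
\]
When the penalty is unbounded, convergence of $(x_k,y_k)$ does not imply that the second quantity tends to zero. By (\ref{eq:residuals}), for any positive tolerances both tests are passed at every sufficiently late iteration.

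\section{Applying the Theorem to Low-Rank Representation}
\subsection{Solving LRR with a General Penalty}
Given a data matrix $X$ and $\mu>0$, the low-rank representation (LRR) problem~\cite{LRR} is
\[
\min_{Z,E}\ \|Z\|_*+\mu\|E\|_{2,1},\quad\text{s.t.}\quad XZ+E=X.
\]
It is feasible and its objective is a norm, so its solution set is nonempty and bounded, and multipliers exist. Every multiplier $\Lambda$ satisfies $-\Lambda\in\mu\,\partial\|E\|_{2,1}$ at a solution, so $\K$ is bounded. Hence case (b) applies. For every $X$, every starting point and every penalty satisfying (\ref{eq:slow}) and (\ref{eq:series}), the iterates $(Z_k,E_k,\Lambda_k)$ approach the KKT set. No safeguard is needed, and the subproblems are the same shrinkage steps as in \cite{LLS}.

\subsection{Comparison with Other Results}
Lin, Liu and Li~\cite[Theorems 2 and 3]{LLL} studied a parallel multi-block variant of LADMAP with non-decreasing penalty and bounded subgradients. They proved primal convergence when $\sum\beta_k^{-1}=\infty$ and showed that this condition is needed. They allow arbitrary upward jumps, which we do not, but they allow no decrease and do not claim convergence of the multipliers. Their method satisfies (\ref{eq:sub}) with $N=M$ and $\|w\|^2=\sum_i\eta_i\|x_i\|^2$, and their choice of the $\eta_i$ gives $\|N\|<1$. So our proof covers it too.

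For exact ADM, Xiao and Razaviyayn~\cite{XR} obtain decay of the best residual when the iterates and $\log\beta_k$ are bounded and $\sum_{l\leq k}\delta_l=o(k)$. Their online update has $\delta_k=O(k^{-1/2})$, so it satisfies (\ref{eq:slow}) and (\ref{eq:series}). When it is used in LADMAP, Theorem~\ref{thm:main} controls all late iterates of a bounded run. Proposition~\ref{prop:resonance}(1) below shows that $\sum_{l\leq k}\delta_l=o(k)$ alone would not suffice for this. The adaptive method of Jang et al.~\cite{ALiA} is a different linearized scheme with its own step size rule.

\section{Counterexamples}
In all examples $x=(u/\sqrt2,z)\in\mathbb R^2$, $\A(x)=z$, $\eta_A=2$ and $c=0$. The second block is inactive: $\B=0$, $g$ is the indicator function of $\{0\}$ and $y_0=0$. Then $\|w_k\|^2=u_k^2+z_k^2$. Regarding $f$ as a function of $(u,z)$, the iteration is
\begin{equation}\label{eq:plane}
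-\big(\beta_k\Delta u_k,\ \lambda_k+\beta_k\Delta z_k\big)\in\partial f(u_k,z_k),\qquad\Delta\lambda_k=\beta_kz_k.
\end{equation}

\subsection{On the Two Series}
Condition (\ref{eq:series}) is necessary for every penalty sequence. Let $f(u,z)=|u|$ if $|z|\leq1$, and $+\infty$ otherwise. Then $\K=\{0\}$, $|\Delta u_k|\leq\beta_k^{-1}$ and $|\Delta\lambda_k|\leq\beta_k$. If $\sum\beta_k^{-1}<\infty$, start from $u_0>\sum\beta_k^{-1}$ and $z_0=\lambda_0=0$. If $\sum\beta_k<\infty$, start from $u_0=z_0=0$ and $\lambda_0>\sum\beta_k$. In both cases the run is bounded and stays away from $\K$.

\subsection{On the Variation of the Penalty and on Boundedness}
The next construction uses the classical mechanism of parametric resonance.

\begin{prop}\label{prop:resonance}
Each of the following occurs for some differentiable convex $f$ with $\K=\{0\}$ and some penalties $\beta_k\in[1/3,3]$.

\textbf{(1)} $\Omega(m)=O(\log m)$ and the run is bounded, but it does not converge to $0$.

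\textbf{(2)} $\beta_{k+1}/\beta_k\to1$, but $\|(x_k,\lambda_k)\|\to\infty$.
\end{prop}
\begin{proof}
Let $\epsilon>0$ be a sufficiently small constant and $\sigma=\pm\epsilon^2$. Constants in $O(\cdot)$ are absolute in this proof.

\textbf{1. The problem.} With $R=(u^2+\mu^2)^{1/2}$, let $\Psi(u,\mu)=R^\sigma\big(u\mu+\epsilon(u^2-\mu^2)\big)$ and $\Psi(0,0)=0$. This function is $C^1$, and away from the origin
\begin{equation}\label{eq:grad}
\nabla\Psi=R^\sigma\big((\mu,u)+O(\epsilon R)\big),\qquad \Psi_{uu}=R^\sigma(2\epsilon+O(\epsilon^2)),\qquad\Psi_{\mu\mu}=-R^\sigma(2\epsilon+O(\epsilon^2)).
\end{equation}
So $\Psi$ is convex in $u$ and strictly concave in $\mu$. Also $\Psi/|\mu|\to-\infty$ as $|\mu|\to\infty$, locally uniformly in $u$. Hence
$f(u,z)=\max_\mu\{\Psi(u,\mu)-\mu z\}$
is finite, convex and differentiable, with $\nabla f=(\Psi_u(u,\mu),-\mu)$, where $\mu$ solves $\Psi_\mu(u,\mu)=z$. A KKT point has $z=0$ and $\nabla\Psi(u,\lambda)=0$, so $\K=\{0\}$ by (\ref{eq:grad}).

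\textbf{2. One iteration.} Let $(R_k,\varphi_k)$ be polar coordinates of $(u_k,\lambda_k)$ and $\chi_k=R_k^\sigma$. Suppose that $R_{k-1}>0$, $\chi_{k-1}\leq\epsilon$, $|z_{k-1}|\leq2\chi_{k-1}R_{k-1}$ and $\beta_k\in[1/3,3]$. Any fixed point $(u_k,\mu_k)$ of
\[
(u,\mu)\mapsto\big(u_{k-1}-\beta_k^{-1}\Psi_u(u,\mu),\ \lambda_{k-1}+\beta_k(2\Psi_\mu(u,\mu)-z_{k-1})\big)
\]
gives the unique solution of (\ref{eq:plane}), with $z_k=\Psi_\mu(u_k,\mu_k)$. This map sends the disc of radius $R_{k-1}/2$ about $(u_{k-1},\lambda_{k-1})$ into a concentric disc of radius $O(\epsilon R_{k-1})$. By Brouwer's theorem it has a fixed point there. So (\ref{eq:grad}) gives
\[
(\Delta u_k,\Delta\lambda_k)=\chi_{k-1}\big((-\lambda_{k-1}/\beta_k,\ \beta_ku_{k-1})+O(\epsilon R_{k-1})\big),
\]
and again $R_k>0$ and $|z_k|\leq2\chi_kR_k$.

Now take $\beta_k=\exp(sS)$, where $S=\sin2\varphi_{k-1}$ and $s=\pm1$. With $\omega=\beta_k\cos^2\varphi_{k-1}+\beta_k^{-1}\sin^2\varphi_{k-1}\in[1/3,3]$, we obtain
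\[
\Delta\log R_k=\chi_{k-1}\big(sS\sinh S+O(\epsilon)\big),\qquad\Delta\varphi_k=\chi_{k-1}\big(\omega+O(\epsilon)\big).
\]
Therefore, while $s$ is fixed, $\Theta_k=s\log R_k+\frac1{24}\sin4\varphi_k$ satisfies
\begin{equation}\label{eq:theta}
\Delta\Theta_k\geq\chi_{k-1}\Big(S^2+\frac{\omega}{6}(1-2S^2)-O(\epsilon)\Big)\geq\frac{\chi_{k-1}}{20},
\end{equation}
and $\delta_{k+1}=O(\chi_{k-1})$. In particular $s\log R_k$ never falls more than $1/12$ below an earlier value. In both constructions we start with $z_0=0$.

\textbf{3. Proof of (1).} Take $\sigma=\epsilon^2$ and $R_0>0$ with $(2R_0)^\sigma\leq\epsilon$. For $n=2,3,\ldots$, use $s=-1$ until $R_k\leq R_0/n$, and then $s=1$ until $R_k\geq R_0$. By induction $R_k<2R_0$ throughout, so Step 2 always applies. Each phase ends, since otherwise $\log R_k$ would stay bounded in it, contradicting (\ref{eq:theta}). Thus the run is bounded and $R_k\geq R_0$ infinitely often.

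Within one phase, (\ref{eq:theta}) shows that the steps with $\log R_{k-1}$ in a given unit interval contribute $O(1)$ to $\sum\chi_{k-1}$. The steps with $\chi_{k-1}>1/m$ are covered by at most $1+\epsilon^{-2}\log m$ such intervals. So any $m$ consecutive steps of a phase have $\sum\delta_k=O(1+\epsilon^{-2}\log m)$. The lengths of the phases tend to infinity, because $\Delta\log R_k$ is bounded. A late window of length $m$ therefore meets at most two phases, and the switch between them contributes at most $2$. Hence $\Omega(m)=O(1+\epsilon^{-2}\log m)$.

\textbf{4. Proof of (2).} Take $\sigma=-\epsilon^2$, $s=1$, and $R_0$ so large that $(R_0/2)^\sigma\leq\epsilon$. By induction $R_k>R_0/2$, so Step 2 always applies. If the increasing sequence $\Theta_k$ were bounded, then $\chi_k$ would be bounded away from zero, contradicting (\ref{eq:theta}). Hence $R_k\to\infty$, $\chi_k\to0$ and $\delta_k\to0$.
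\end{proof}

\subsection{On Convergence to a Single Point}
If $\K$ is not a singleton, the sequence in Theorem~\ref{thm:main} need not have a limit. Let $\beta_k=k$, $u_0=1$, and
\[
f(u,z)=\max\{\phi_0(u)-z,\ \phi_1(u)+z\},\qquad\phi_i(u)=\sum_{n\geq1,\ n\equiv i\ (\mathrm{mod}\ 2)}9^{-n}\max(|u|-4^{-n},0).
\]
Here $f$ is Lipschitz, the only solution is $u=z=0$, and the multipliers form the interval $[-1,1]$. By case (b) of the theorem, $u_k\to0$, $kz_k\to0$ and $k\Delta z_k\to0$.

The $u$-component of a subgradient of $f$ is nonpositive for $u\leq0$, nonnegative for $u\geq0$, and at most $2\cdot9^{-n}$ for $u<4^{1-n}$. So $u_k$ is positive and non-increasing, and $|\Delta u_k|\leq2\cdot9^{-n}/k$ whenever $u_k<4^{1-n}$. For $n\geq2$ let $k_n$ be the last index with $u_k\geq2\cdot4^{-n}$. The bound on the steps gives $u_{k_n}\leq3\cdot4^{-n}$, and then $2\cdot9^{-n}(1+\log k_n)\geq4^{-n}$. Thus $k_n$ grows doubly exponentially and $z_{k_n}=o(36^{-n})$. On the other hand,
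\[
(-1)^n(\phi_0-\phi_1)(u_{k_n})\geq36^{-n}-3\cdot4^{-n}\sum_{l>n}9^{-l}\geq\tfrac12\,36^{-n}.
\]
For large $n$, only the branch of $f$ containing $\phi_{n\bmod2}$ is therefore active at $k_n$. Now (\ref{eq:plane}) gives $\lambda_{k_n}=(-1)^n+o(1)$.

\section{Conclusions}
The penalty of LADMAP need not be monotone or bounded, and it need not settle down. Among penalties satisfying (\ref{eq:slow}), all bounded runs on all problems approach the KKT set if and only if $\sum\beta_k$ and $\sum\beta_k^{-1}$ both diverge. For LRR every run with such a penalty is bounded. The order $\log m$ in (\ref{eq:slow}) is optimal, but we do not claim that the constant $1/5$ is. Finding the best constant and obtaining rates for this class of penalties remain open.

\appendix
\section{Proofs of Propositions~\ref{prop:climb} and~\ref{prop:half}}\label{app:props}
Fix a reading. By (\ref{eq:slow}), $\sup_k\delta_k<\infty$, and there are $\gamma\in(0,1/5)$ and $m_0\geq3$ such that every $m\geq m_0$ has an index $k(m)\geq1$ with
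\begin{equation}\label{eq:window}
\sum_{l=k+1}^{k+2m}\delta_l\leq\gamma\log m\qquad\text{for all }k\geq k(m).
\end{equation}
Besides this, we use only Proposition~\ref{prop:sym} and the relations $\Delta\xi_k=h_kv_k$ and $b_k=h_k\Delta\zeta_k$. These are preserved, with the same $h_k$ and $T$, when $\xi_k,\zeta_k,v_k,b_k$ are divided by $H>0$ and $\Phi_k$ by $H^2$. We call this \emph{rescaling}.

Part (1) of the next lemma is a variable penalty form of the monotonicity of the ADM residual~\cite{HY}. Part (2) says that over long intervals $\Phi_k$ decreases almost as it would along a gradient flow.

\begin{lemma}\label{lem:descent}
\textbf{(1)} For $k\geq2$,
\[
e_k^2+(1-\nu^2)h_k^{-2}\|\Delta b_k\|^2\leq\exp(2\delta_k)\,e_{k-1}^2.
\]
\textbf{(2)} There are numbers $\theta_m=o(m^{-2\gamma})$, depending only on $\nu$, $\gamma$ and $\sup_k\delta_k$, with the following property. Let $m\geq m_0$, $i\geq k(m)$, $j\geq i+m$ and $\tau=\sum_{k=i+1}^jh_k$. If $\max(e_k,\|\zeta_k\|)\leq1$ for $i\leq k\leq j$, then
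\[
\max_{i\leq k\leq j}\|b_k\|\leq\theta_m\tau\qquad\text{and}\qquad\sum_{k=i+1}^jh_ke_k^2\leq\Phi_i-\Phi_j+\theta_m\tau.
\]
\end{lemma}
\begin{proof}
(1) Put $a=\Delta b_k/h_k=\Delta\zeta_k-(h_{k-1}/h_k)\Delta\zeta_{k-1}$. Adding (\ref{eq:star}) for the pairs $(k,k-1)$ and $(k-1,k)$ and multiplying by $2/h_k$ gives
\[
2\ip{\Delta v_k}{v_k}+2\ip{a}{\Delta\zeta_k}\leq2\ip{T\Delta v_k}{a}\leq\|\Delta v_k\|^2+\nu^2\|a\|^2.
\]
The left side equals $e_k^2-\|v_{k-1}\|^2-(h_{k-1}/h_k)^2\|\Delta\zeta_{k-1}\|^2+\|\Delta v_k\|^2+\|a\|^2$, and the claim follows.

(2) Split $\{i+1,\ldots,j\}$ into consecutive blocks of lengths between $m$ and $2m$. By (\ref{eq:window}), the values of $h_k$ on a block and at the index just before it are within a factor $m^\gamma$ of each other. Each is thus at most $m^{\gamma-1}$ times the sum of $h_k$ over the block. Using (\ref{eq:window}) once more on each block, we get
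\begin{equation}\label{eq:weights}
\max_{i\leq k\leq j}h_k\leq m^{\gamma-1}\tau,\qquad\sum_{k=i+1}^j\delta_kh_{k-1}\leq m^{\gamma-1}\tau\log m.
\end{equation}
Below, sums run over $i<k\leq j$, and $C_1,C_2$ depend only on $\nu$ and $\sup_k\delta_k$. Multiply the inequality of part (1) by $h_k$, use $h_k\leq\exp(\delta_k)h_{k-1}$, and sum. Since $e_k\leq1$,
\[
\sum h_k^{-1}\|\Delta b_k\|^2\leq\frac{h_i+\sum(\exp(3\delta_k)-1)h_{k-1}}{1-\nu^2}\leq C_1m^{\gamma-1}\tau\log m.
\]
By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:variation}
\sum\|\Delta b_k\|\leq\big(C_1m^{\gamma-1}\log m\big)^{1/2}\tau.
\end{equation}
As $\|\zeta_k-Tv_k\|\leq2$, inequality (\ref{eq:star}) for the pair $(k,k-1)$ gives
\[
h_k\|v_k\|^2\leq\Phi_{k-1}-\Phi_k+2\|\Delta b_k\|.
\]
Moreover,
\[
h_k\|\Delta\zeta_k\|^2=\ip{b_k}{\Delta\zeta_k}=\ip{b_k}{\zeta_k}-\ip{b_{k-1}}{\zeta_{k-1}}-\ip{\Delta b_k}{\zeta_{k-1}}.
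\]
Adding these two relations and summing over $k$ yields
\[
\sum h_ke_k^2\leq\Phi_i-\Phi_j+\|b_i\|+\|b_j\|+3\sum\|\Delta b_k\|.
\]
Since $\|b_k\|\leq h_k$, both claims follow from (\ref{eq:weights}) and (\ref{eq:variation}), with $\theta_m=C_2(m^{\gamma-1}\log m)^{1/2}$. This is $o(m^{-2\gamma})$ because $5\gamma<1$.
\end{proof}

The counting of directions in the next proof is in the spirit of the length estimates for steepest descent curves and self-contracted curves~\cite{MP,DDDL}.

\begin{proof}[Proof of Proposition~\ref{prop:climb}]
By rescaling we may take $H=1$. There are three steps.

\textbf{1. Levels.} Let $D$ be the dimension of the space of $\xi_k$ and $n_0=9^D+1$. For $1\leq n\leq n_0$ put
\[
\alpha_n=16^{-n}\alpha_0,\qquad m_n=\lfloor(\varepsilon/\alpha_n)^{1/\gamma}\rfloor.
\]
Since $\theta_m=o(m^{-2\gamma})$, we can choose $\alpha_0\in(0,\varepsilon)$ so small that $m_n\geq m_0$ and $\theta_{m_n}\leq\alpha_n^2/16$ for all these $n$. Let $\alpha=\alpha_{n_0}$ and $k_0=\max_nk(m_n)$. Neither depends on $H$.

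Suppose that the hypotheses hold but $e_I<\alpha$. Let $i_n$ be the last index in $[I,J]$ with $e_{i_n}<\alpha_n$, so that $i_{n_0}\leq\cdots\leq i_1<J$. If $J-i_n\leq m_n$, then Lemma~\ref{lem:descent}(1) and (\ref{eq:window}) would give $e_J<m_n^\gamma\alpha_n\leq\varepsilon$. So $J-i_n>m_n$, and Lemma~\ref{lem:descent}(2) applies to $[i_n,J]$ with $m=m_n$.

\textbf{2. The velocity at $i_n$ points towards $\xi_J$.} Define
\[
d_n=\xi_J-\xi_{i_n},\qquad\tau_n=\sum_{k=i_n+1}^Jh_k,\qquad S_n=\sum_{k=i_n+1}^Jh_ke_k^2.
\]
For $i_n<k\leq J$ we have $e_k\geq\alpha_n$ and $\|\Delta\xi_k\|\leq h_ke_k$. Hence
\begin{equation}\label{eq:S}
S_n\geq\alpha_n^2\tau_n>0,\qquad S_n\geq\alpha_n\|d_n\|.
\end{equation}
In particular $\theta_{m_n}\tau_n\leq S_n/16$. By the lemma, $\|b_k\|\leq S_n/16$ on $[i_n,J]$, so (\ref{eq:star}) gives
\begin{equation}\label{eq:approx}
\Phi_i-\Phi_j\leq\ip{v_i}{\xi_j-\xi_i}+S_n/4\qquad\text{for all }i,j\in[i_n,J].
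\end{equation}
The lemma also gives $S_n\leq\Phi_{i_n}-\Phi_J+S_n/16$. Together with (\ref{eq:approx}), this implies
\begin{equation}\label{eq:aligned}
\ip{v_{i_n}}{d_n}\geq S_n/2.
\end{equation}
In particular $d_n\neq0$.

\textbf{3. The velocities at higher levels point elsewhere.} Let $l<n$. Then $i_l\in[i_n,J]$, and $\alpha_l\|d_l\|\leq S_l\leq S_n$ by (\ref{eq:S}). Adding (\ref{eq:approx}) for the pairs $(i_n,i_l)$ and $(i_l,i_n)$ gives
$\ip{v_{i_l}-v_{i_n}}{d_n-d_l}\leq S_n/2$.
Since $\|v_{i_l}\|\leq\alpha_l$ and $\|v_{i_n}\|\leq\alpha_n\leq\alpha_l$, it follows that
\begin{equation}\label{eq:away}
\ip{v_{i_l}}{d_n}\leq\alpha_l\|d_l\|+\alpha_n\|d_n\|+\alpha_n\|d_l\|+S_n/2\leq4S_n.
\end{equation}
By (\ref{eq:S}), (\ref{eq:aligned}), (\ref{eq:away}) and $\alpha_l\geq16\alpha_n$,
\[
\Big\langle\frac{v_{i_n}}{\alpha_n}-\frac{v_{i_l}}{\alpha_l},\,d_n\Big\rangle\geq\frac{S_n}{2\alpha_n}-\frac{S_n}{4\alpha_n}\geq\frac{\|d_n\|}{4}.
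\]
So the $n_0$ vectors $v_{i_n}/\alpha_n$ lie in the unit ball and are at least $1/4$ apart. The open balls of radius $1/8$ about them are disjoint and lie in a ball of radius $9/8$. Comparing volumes gives $n_0\leq9^D$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
\textbf{1. Boundedness.} Let $\|\zeta_k\|\leq C(1+e_k)$ with $C\geq1$. Take $\alpha$ and $k_0$ from Proposition~\ref{prop:climb} for $\varepsilon=1/(2C)$. If $\{e_k\}$ is unbounded, there are indices $J>k_0$ for which $e_J=\max_{k\leq J}e_k\geq1$ is arbitrarily large. Proposition~\ref{prop:climb} with $I=k_0$ and $H=2Ce_J$ gives $e_{k_0}\geq2C\alpha e_J$, which is impossible for large $e_J$. So $\{e_k\}$ and $\{\zeta_k\}$ are bounded. After rescaling, both are bounded by $1$.

\textbf{2. Convergence.} Suppose that $e_J\geq\varepsilon$ for some $\varepsilon\in(0,1]$ and infinitely many $J$. By Proposition~\ref{prop:climb}, there are new constants $\alpha>0$ and $k_0$ with $e_k\geq\alpha$ for all $k\geq k_0$. By Proposition~\ref{prop:sym}, $\Phi_j\geq-C'(1+\|b_j\|)$ for some $C'>0$. Choose $m\geq m_0$ with $(1+C')\theta_m\leq\alpha^2/2$, and fix $i\geq\max(k_0,k(m))$. For $j\geq i+m$ and $\tau=\sum_{k=i+1}^jh_k$, Lemma~\ref{lem:descent}(2) gives
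\[
\alpha^2\tau\leq\Phi_i-\Phi_j+\theta_m\tau\leq\Phi_i+C'+(1+C')\theta_m\tau\leq\Phi_i+C'+\alpha^2\tau/2.
\]
So $\tau$ stays bounded as $j\to\infty$, contradicting $\sum_kh_k=\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
By (\ref{eq:series}), $\sum_kh_k=\infty$ in both readings. Proposition~\ref{prop:half} therefore gives two implications:
\begin{align}
\|\lambda_k\|=O(1+\|p_k\|)\quad&\Longrightarrow\quad\{\lambda_k\}\text{ is bounded},\ p_k\to0,\ \beta_kr_k\to0;\label{eq:P}\\
\|w_k\|=O(1+\|r_k\|)\quad&\Longrightarrow\quad\{w_k\}\text{ is bounded},\ r_k\to0,\ \Delta w_k\to0.\label{eq:D}
\end{align}

\textbf{1.} If the run is bounded, both implications apply, and they give (\ref{eq:residuals}). In particular $\hat\lambda_k-\lambda_k\to0$. By (\ref{eq:sub}) and the closedness of the graph of $\partial F$, every accumulation point of $\{(w_k,\lambda_k)\}$ lies in $\K$. As the sequence is bounded, its distance to $\K$ tends to zero. The objective values converge by (\ref{eq:value}). This proves part (1).

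\textbf{2.} Let $\K$ be bounded. We show that the conclusion of each of (\ref{eq:P}) and (\ref{eq:D}) implies the hypothesis of the other. The operator
\[
\mathcal T(w,\lambda)=\big(\partial F(w)+M^*\lambda,\ c-Mw\big)
\]
is maximal monotone, being the sum of a subdifferential and a skew linear map plus a constant. We have $\mathcal T^{-1}(0)=\K$ and $-(p_k,r_k)\in\mathcal T(w_k,\hat\lambda_k)$. If a maximal monotone operator on a Euclidean space has a nonempty bounded value at a point, then that point is interior to its domain and the operator is locally bounded there~\cite[Theorem 12.37 and Corollary 12.38]{RW}. Applied to $\mathcal T^{-1}$, this gives $\sigma,L>0$ such that every vector $a$ with $\|a\|\leq\sigma$ lies in $\mathcal T(q)$ for some $q$ with $\|q\|\leq L$.

Put $q_k=(w_k,\hat\lambda_k)$. If $q_k\neq0$, take $a=\sigma q_k/\|q_k\|$. Monotonicity gives $\ip{-(p_k,r_k)-a}{q_k-q}\geq0$, and hence
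\begin{equation}\label{eq:coercive}
\sigma\|(w_k,\hat\lambda_k)\|\leq\|p_k\|\|w_k\|+\|r_k\|\|\hat\lambda_k\|+L(\sigma+\|p_k\|+\|r_k\|).
\end{equation}
This also holds if $q_k=0$. If $\{\lambda_k\}$ is bounded and $p_k\to0$, then $\{\hat\lambda_k\}$ is bounded and (\ref{eq:coercive}) yields $\|w_k\|=O(1+\|r_k\|)$. If $\{w_k\}$ is bounded and $r_k\to0$, then (\ref{eq:coercive}) yields $\|\hat\lambda_k\|=O(1+\|p_k\|)$, and the same bound follows for $\lambda_k$. So the run is bounded as soon as the hypothesis of (\ref{eq:P}) or of (\ref{eq:D}) holds.

\textbf{3.} It remains to check one of these hypotheses in each case. Case (a) is immediate.

In case (b), if $f$ is Lipschitz, then (\ref{eq:blocks}) gives $\|\A^*(\hat\lambda_k)\|=O(1+\|p_k\|)$, and likewise for $g$ and $\B$. The adjoint of an onto mapping is injective. The mapping $\lambda\mapsto(\A^*(\lambda),\B^*(\lambda))$ is also injective, since otherwise $\K$ would contain a line. So each alternative in (b) gives $\|\lambda_k\|\leq\|\hat\lambda_k\|+\|p_k\|=O(1+\|p_k\|)$.

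For (c) and (d), let $V_k$ be the left side of (\ref{eq:fejer}). If $\beta_k\geq\beta_{k-1}$, then $V_k\leq V_{k-1}$. If $\beta_k\leq\beta_{k-1}$, then $\beta_k^2V_k\leq\beta_{k-1}^2V_{k-1}$. So a non-decreasing penalty keeps $\{w_k\}$ bounded and a non-increasing penalty keeps $\{\lambda_k\}$ bounded, which settles (c). In case (d), the right side of (\ref{eq:fejer}) is at most a fixed constant $C$ whenever $\beta_k<\beta_{k-1}$. Hence $V_k\leq\max(V_{k-1},C)$ for all $k\geq2$, and $\{w_k\}$ is bounded.
\end{proof}

\end{document}
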